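\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{\bf Exact Conditions and Sharp Bounds for the Effect of a Nugget on Spatial Extremal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent nugget is often added to a spatial extremes model to make its censored likelihood tractable, and one then needs to know what happens to the joint tail. Zhang, Shaby and Wadsworth gave sufficient conditions for the dependence coefficients $\chi$ and $\eta$ to be unchanged, and bounds in two borderline cases. Their result concerns two sites, a Gaussian nugget, and regularly varying or Weibull-like margins. We treat any number of sites and arbitrary continuous marginal and nugget distributions. We find necessary and sufficient conditions for the nugget to preserve the dependence class, the coefficient $\chi$, the Ledford--Tawn expansion and the coefficient $\eta$, and for it to reduce $\chi$ or $\eta$ to its value under independence. We also give attainable bounds that need no tail assumptions. They show that a nugget never increases $\chi$, but that it can increase $\eta$, up to $1/(2-\eta)$ and no further. For the Gaussian nugget they yield the exact range in both borderline cases. Lastly, we determine on which marginal scales the standard scale mixture models keep their coefficients, and we find the optimal constants for the recently proposed log-Laplace nugget.
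\end{abstract}

\section{Introduction}

Estimates of the risk from a spatial extreme event rest on the probability that several locations exceed a high level together. In this paper, we determine how that probability changes when independent noise is added at each location, without assuming a particular form for the margins, the noise or the copula.

The question comes from computation. The Gaussian scale mixtures of \citet{HOT} and \citet{HW} can describe both asymptotic dependence and asymptotic independence, but their censored likelihoods contain high-dimensional Gaussian distribution functions. \citet{ZSW} removed this obstacle by adding a Gaussian nugget, which makes the observations conditionally independent. Their Proposition~3.1 justifies the device by comparing the bivariate dependence coefficients of the smooth and noisy processes for two families of margins. \citet{SZS} have since proved a result of the same type for a multiplicative log-Laplace nugget and regularly varying margins.

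Both results give sufficient conditions for one specific nugget, and in borderline cases they give intervals that are not shown to be attained. Yet the marginal scale of the smooth process and the law of the nugget are free choices of the modeler. It is therefore natural to ask which choices leave the joint tail intact, and how far the others can move it.

Theorem~\ref{thm:iff} answers the first question by necessary and sufficient conditions. Theorem~\ref{thm:bounds} answers the second by bounds that are attained by explicit copulas. In particular, if $X^*$ is the smooth process at $d$ sites and $X$ its noisy version, then
\begin{equation}\label{eq:universal}
\chi_X\le \chi_{X^*},\qquad \min\Big(\eta_{X^*},\frac1d\Big)\le \eta_X\le \frac{1}{2-\eta_{X^*}},
\end{equation}
and none of these inequalities can be improved. Thus independent noise can turn a nearly independent pair, with $\eta=1/2$, into a pair with $\eta=2/3$.

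Section~\ref{sec:background} fixes the dependence measures and reviews earlier work. Section~\ref{sec:model} states the results and applies them to Gaussian and log-Laplace nuggets. Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{app}.

\section{Spatial Dependence for Extremes}\label{sec:background}

Let $Y_1,\dots,Y_d$, $d\ge2$, be the values of a process $Y$ at $d$ sites, with continuous distribution functions $F_1,\dots,F_d$. A bar denotes a survival function. We write
\[
J_Y(p)=\P\{\bar F_1(Y_1)\le p,\dots,\bar F_d(Y_d)\le p\}
\]
for the probability that all sites exceed their $(1-p)$-quantiles, and put
\[
\chi_Y=\lim_{p\to0}\frac{J_Y(p)}{p},\qquad \eta_Y=\lim_{p\to0}\frac{\log p}{\log J_Y(p)} .
\]
We regard $\eta_Y$ as defined when the limit exists and is positive. Asymptotic dependence means $\chi_Y>0$. Independent components have $\chi_Y=0$ and $\eta_Y=1/d$. The assumption of \citet{LT} is that
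\begin{equation}\label{eq:LT}
J_Y(p)=\mathcal L(p)\,p^{1/\eta_Y},\qquad \mathcal L\text{ slowly varying at }0 .
\end{equation}
The logarithmic definition of $\eta_Y$ agrees with \eqref{eq:LT} when the latter holds, and it is the one used in the proofs of \citet{ZSW}.

An equality for $\chi_Y$ or $\eta_Y$ includes the assertion that the limit exists. An inequality refers to all limit points. An interval is called the \emph{range} of a coefficient over a class of copulas if it contains all limit points and each of its points is the limit for some copula in the class.

\subsection{Scale Mixture Models}\label{sec:mixtures}

Our examples have the form $X^*(\boldsymbol s)=R\,g\{Z(\boldsymbol s)\}$, where $Z$ is a standard Gaussian process and $R>0$ is independent of $Z$. Let $\rho$ be the correlation of $Z$ at two sites.

In the model of \citet{HW}, $g=1/(1-\Phi)$ and $\P(R>r)=r^{-(1-\delta)/\delta}$ for $r\ge1$, with $0<\delta<1$. A pair is asymptotically dependent if $\delta>1/2$. Otherwise $\eta_{X^*}=\max\{\delta/(1-\delta),(1+\rho)/2\}$.

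In the model of \citet{HOT}, $g$ is the identity and the tail of $R$ is governed by a parameter $\beta\ge0$. For $\beta=0$ this tail is regularly varying, as it is for the $t$-process, and a pair is asymptotically dependent. For $\beta>0$ one has $-\log\P(X^*>x)\sim\theta x^\alpha$ with $\alpha=2\beta/(\beta+2)$ and some $\theta>0$, and $\eta_{X^*}=\{(1+\rho)/2\}^{\alpha/2}$.

\subsection{Earlier Results on the Nugget}\label{sec:earlier}

\citet{ZSW} take $d=2$ and $X_i=X_i^*+\epsilon_i$ with independent $N(0,\tau^2)$ errors. The marginal tail of $X^*$ is either regularly varying or asymptotic to $u(x)\exp(-\theta x^\alpha)$, where $u$ is regularly varying and the density has the corresponding form. They show that both coefficients are preserved for regularly varying tails and for $\alpha<1$, that $\eta$ is preserved for $\alpha<2$, and that $\eta_X=1/2$ for $\alpha>2$. Put $\chi=\chi_{X^*}$, $\eta=\eta_{X^*}$, $\omega=\sqrt2\,\theta\tau$ and $\nu=2\theta\tau^2$. Their bounds for the borderline cases can then be written as
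\begin{align}
2\chi\Phi(-\omega/2)&\le\chi_X\le2\chi\Phi(\omega/2) &&(\alpha=1),\label{eq:old1}\\
\frac{\eta+\nu/2}{1+\nu}&\le\eta_X\le\frac{\min(\eta+\nu,\,1+\nu/2)}{1+\nu} &&(\alpha=2).\label{eq:old2}
\end{align}

\citet[Theorem~2]{SZS} multiply a positively correlated scale mixture, with marginal tail index $\alpha^*$, by log-Laplace noise with tail index $\alpha_0$. Under regular variation and $\alpha_0\ge2\alpha^*$, they prove that $\eta$ is preserved and bound $\chi_X$ in the manner of \eqref{eq:old1}. They also allow $\alpha^*$ to vary over space.

Several other results are close to our subject. If $X^*$ is perfectly dependent, then $e^X$ is one of the random scale constructions of \citet{EOW}. If $e^{X^*}$ is multivariate regularly varying and the noise is light enough, $\chi_X$ can be computed from the multivariate Breiman lemma of \citet{BDM}. \citet{DF} treat sums of vectors that are regularly varying on subcones. \citet{SS} prove a monotonicity property for Markov products of tail dependence functions, which is the analogue of the first inequality in \eqref{eq:universal} when such functions exist.

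\section{Model}\label{sec:model}

\subsection{Construction}

Let $X_1^*,\dots,X_d^*$ have a common continuous distribution function $F$ and an arbitrary copula. Let
\[
X_i=X_i^*+\epsilon_i,\qquad i=1,\dots,d,
\]
where the $\epsilon_i$ are independent of each other and of $X^*$, with continuous distribution function $G$. The margins of $X$ are $H=F*G$. Multiplicative nuggets on positive processes are covered by taking logarithms.

Put $U_i=\bar F(X_i^*)$, and let $C$ be the joint distribution function of the $U_i$, which we call the copula. For $x$ with $\bar H(x)=p$, define
\[
V_i=\bar F(x-\epsilon_i),\qquad W_i=V_i/p .
\]
The $V_i$ are independent and identically distributed on $[0,1]$ with mean $p$, and their law does not involve $C$. Being monotone in $x$, they are almost surely the same for all admissible $x$. Conditioning on the noise gives
\begin{equation}\label{eq:rep}
J_X(p)=\E C(V_1,\dots,V_d).
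\end{equation}

We also need the cumulative hazards $\Lambda_F=-\log\bar F$ and $\Lambda_G=-\log\bar G$. For $t>0$, let $a(t)$, $b(t)$ and $c(t)$ be the largest solutions of
\[
\bar F\{a(t)\}=\bar G\{b(t)\}=\bar H\{c(t)\}=e^{-t}.
\]

\subsection{Dependence Properties}

We first bound the noisy joint tail using only one coefficient of the smooth process.

\begin{theorem}\label{thm:bounds}
Let $F$ and $G$ be continuous, and let $p\to0$.
\begin{enumerate}
\item If $\chi_{X^*}=\chi$ and $\kappa=(d-\chi)/(d-1)$, then
\begin{equation}\label{eq:chib}
\chi\E\min_i W_i+o(1)\le\frac{J_X(p)}p\le\E\min(\chi W_1,\kappa W_2,\dots,\kappa W_d)+o(1).
\end{equation}
For every $\chi\in[0,1]$, each bound is an equality for some copula.
\item If $\eta_{X^*}=\eta$, then
\begin{equation}\label{eq:etab}
p^{o(1)}\E\min_i V_i^{1/\eta}\le J_X(p)\le p^{o(1)}\E\min(V_1^{1/\eta},V_2,\dots,V_d).
\end{equation}
For every $\eta\in(0,1]$ the upper bound is an equality for some copula, and for $\eta\ge1/d$ so is the lower bound. For $d=2$ and $\eta<1/2$, the lower bound remains valid and is attained when $\E(V_1+V_2-1)_+$ is added to its expectation.
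\item The inequalities \eqref{eq:universal} hold. For each value of $\eta_{X^*}$, every value of $\eta_X$ that they allow occurs for some $F$, $G$ and $C$.
\end{enumerate}
The extremal copulas in parts 1 and 2 do not depend on $F$ or $G$.
\end{theorem}

Next we characterize the pairs $(F,G)$ for which the nugget has no effect on the tail dependence, and those for which it removes it. Recall that $F$ is \emph{long-tailed} if $\bar F>0$ everywhere and $\bar F(x-1)\sim\bar F(x)$ as $x\to\infty$. We write $F\succ G$ if, for all $\lambda>1$ and $K>1$,
\begin{equation}\label{eq:dom}
a(\lambda t)-a(t)\ge b(Kt)-b(t/K)\qquad\text{for all sufficiently large }t .
\end{equation}
This relation compares the spacings of high quantiles. Below, ``always'' means for every $d\ge2$ and every copula for which the coefficient in question is defined for $X^*$.

\begin{theorem}\label{thm:iff}
Let $F$ and $G$ be continuous.
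\begin{enumerate}
\item $\chi_{X^*}>0$ always implies $\liminf_{p\to0}J_X(p)/p>0$ if and only if $\bar F>0$ everywhere, $\bar F(x-1)=O\{\bar F(x)\}$ and $\bar H(x)=O\{\bar F(x)\}$.
\item $\chi_X=\chi_{X^*}$ always holds if and only if $F$ is long-tailed and $\bar H(x)\sim\bar F(x)$.
\item $J_X(p)\sim J_{X^*}(p)$ for every $X^*$ satisfying \eqref{eq:LT} if and only if $F$ is long-tailed and $\E\{\bar F(x-\epsilon_1)^k\}=O\{\bar F(x)^k\}$ for every $k\ge1$.
\item $\eta_X=\eta_{X^*}$ always holds if and only if $F\succ G$.
\item $\chi_X=0$ always holds if and only if, for every $y$ with $G(y)<1$, $\bar F(x-y)=o\{\bar H(x)\}$ as $x$ increases to the upper endpoint of $H$.
\item $\eta_X=1/d$ always holds if and only if $G\succ F$.
\end{enumerate}
\end{theorem}

By \eqref{eq:universal}, asymptotic independence is preserved for all $F$ and $G$, so part 1 characterizes preservation of the dependence class. In parts 1--5, necessity is proved with $d=2$. The proofs of sufficiency apply unchanged to site-dependent pairs $(F_i,G_i)$, each of which satisfies the stated condition.

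In the borderline cases, the bounds of Theorem~\ref{thm:bounds} can be evaluated.

\begin{proposition}\label{prop:crit}
\begin{enumerate}
\item Suppose that $\bar F(x-y)/\bar F(x)\to e^{\theta y}$ for all $y$, where $\theta>0$, and that $\E e^{\theta'\epsilon_1}<\infty$ for some $\theta'>\theta$. Put $W_i'=e^{\theta\epsilon_i}/\E e^{\theta\epsilon_1}$. Over copulas with $\chi_{X^*}=\chi$, the range of $\chi_X$ is
\[
\big[\chi\E\min_iW_i',\ \E\min(\chi W_1',\kappa W_2',\dots,\kappa W_d')\big].
\]
\item Suppose that $\Lambda_F$ is regularly varying with index $\alpha>0$ and that $\Lambda_G\sim\gamma\Lambda_F$, $0<\gamma<\infty$. For $z_1,\dots,z_n\in(0,1]$ put
\[
I(z_1,\dots,z_n)=\min_{r\ge0}\Big\{r^\alpha+\gamma\sum_{i=1}^n(1-z_i^{1/\alpha}r)_+^\alpha\Big\}.
\]
If $\eta_{X^*}=\eta$, then, with $d$ arguments in each denominator,
\[
\frac{I(1)}{I(\eta,\eta,\dots,\eta)}\le\eta_X\le\frac{I(1)}{I(\eta,1,\dots,1)} .
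\]
The upper endpoint is attained. For $\eta\ge1/d$ the interval is the range of $\eta_X$.
\end{enumerate}
\end{proposition}

For $\alpha=1$ the function being minimized is piecewise linear, so its minimum is at $r=0$, $1$ or $1/\eta$. The interval in part 2 is then
\begin{equation}\label{eq:laplace}
\frac{\min(1,\gamma)}{\min(d\gamma,1/\eta)}\le\eta_X\le\frac{\min(1,\gamma)}{\min\{d\gamma,\,1+\gamma(1-\eta),\,1/\eta\}} .
\end{equation}

\subsection{The Gaussian Nugget}

\begin{corollary}\label{cor:gauss}
Let $G$ be $N(0,\tau^2)$, $\tau>0$, and let $F$ be continuous.
\begin{enumerate}
\item The dependence class is always preserved, in the sense of Theorem~\ref{thm:iff}(1), if and only if $\bar F>0$ and $\bar F(x-1)=O\{\bar F(x)\}$. If $\bar F(x+1)/\bar F(x)\to0$, then $\chi_X=0$ for every copula.
\item $\chi_X=\chi_{X^*}$ always holds if and only if $F$ is long-tailed. In that case $J_X(p)\sim J_{X^*}(p)$ whenever $X^*$ satisfies \eqref{eq:LT}.
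\item $\eta_X=\eta_{X^*}$ always holds if and only if $\bar F>0$ and
\begin{equation}\label{eq:sqrt}
\Lambda_F\big(x+\sqrt{\Lambda_F(x)}\big)\sim\Lambda_F(x),\qquad x\to\infty .
\end{equation}
\item $\eta_X=1/d$ always holds if and only if $\Lambda_F(x)/x^2\to\infty$, the value $\Lambda_F=\infty$ being allowed.
\item Let $d=2$, let $\bar F(x-y)/\bar F(x)\to e^{\theta y}$ with $\theta>0$, and let $\chi_{X^*}=\chi>0$. With $\omega=\sqrt2\,\theta\tau$ and $l=\log\{(2-\chi)/\chi\}$, the range of $\chi_X$ is
\[
\Big[2\chi\Phi\Big(-\frac\omega2\Big),\ \chi\Phi\Big(\frac l\omega-\frac\omega2\Big)+(2-\chi)\Phi\Big(-\frac l\omega-\frac\omega2\Big)\Big].
\]
\item Let $\Lambda_F(x)\sim\theta x^2$ with $\theta>0$, and let $\nu=2\theta\tau^2$ and $\eta_{X^*}=\eta$. Then
\[
\frac{\eta+\nu/d}{1+\nu}\le\eta_X\le
\begin{cases}
\dfrac{\eta+\nu}{1+\nu},&\nu\le\sqrt\eta-\eta,\\[2ex]
\dfrac{\nu(\nu+\eta+d-1)}{(1+\nu)\{d\nu+(d-1)(1-\sqrt\eta)^2\}},&\nu>\sqrt\eta-\eta.
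\end{cases}
\]
The upper endpoint is attained, and for $\eta\ge1/d$ this is the range of $\eta_X$.
\end{enumerate}
\end{corollary}

The corollary contains every case of Proposition~3.1 of \citet{ZSW} and requires no density. It adds that $\chi_X=0$ for all their margins with $\alpha>1$, even if $X^*$ is perfectly dependent. The upper endpoint in part 5 is smaller than $\chi$, whereas that in \eqref{eq:old1} is larger. For $\chi=1/2$ and $\theta\tau=1$, the interval $[0.240,0.760]$ shrinks to the exact range $[0.240,0.367]$. Likewise, for $d=2$, $\eta=1/2$ and $\nu=1$, part 6 replaces the interval $[0.5,0.75]$ of \eqref{eq:old2} by $[0.5,0.599]$.

Condition \eqref{eq:sqrt} holds for tails as light as $\Lambda_F(x)=x^2/\log x$. On the other hand, no degree of heaviness implies it. It fails whenever $\Lambda_F(x_n+1)=2\Lambda_F(x_n)$ along a sequence $x_n\to\infty$, and this is compatible with arbitrarily slow growth of $\Lambda_F$.

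\subsection{Individual Models}\label{sec:individual}

A condition that is necessary for all copulas together need not be necessary for a given model. The next result therefore fixes the copula. It uses the following condition, which is implied by $F\succ G$: for all $\lambda>1$ and $K>1$,
\begin{equation}\label{eq:B}
c(t)\le a(\lambda t)+b(t/K)\qquad\text{for all sufficiently large }t .
\end{equation}

\begin{proposition}\label{prop:single}
Let $d=2$, and fix the copula $C$.
\begin{enumerate}
\item Suppose that $C(pw_1,pw_2)/p\to\Psi(w_1,w_2)$ for all $w_1,w_2\ge0$, and that $\Psi(w,2-w)$ is strictly concave on $[0,2]$. Then $\chi_X=\chi_{X^*}$ if and only if $F$ is long-tailed and $\bar H\sim\bar F$.
\item Suppose that $\eta_{X^*}=\eta>1/2$ and $\E\{(U_1U_2)^{-m}\}<\infty$ for $0<m<1/(2\eta)$. Then $\eta_X\le\eta$, and $\eta_X=\eta$ if and only if \eqref{eq:B} holds. For a Gaussian nugget, \eqref{eq:B} is equivalent to the condition of Corollary~\ref{cor:gauss}(3).
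\item For $0<\rho<1$, the copulas of all the models in Section~\ref{sec:mixtures} satisfy the assumptions of part 2. The asymptotically dependent ones also satisfy those of part 1.
\end{enumerate}
\end{proposition}

\citet{ZSW} point out that a model may be put on any marginal scale before the Gaussian nugget is added. For each model in part 3, the scales that preserve $\eta$ are exactly those satisfying \eqref{eq:sqrt}. The scales that preserve a positive $\chi$ are exactly the long-tailed ones.

Now consider the log-Laplace nugget of \citet{SZS}, for a positive process with equal margins and $d=2$. After taking logarithms we are in the setting of \eqref{eq:laplace}, with $\gamma=\alpha_0/\alpha^*$. For $1/2<\eta<1$, both endpoints there equal $\eta$ exactly when $\gamma\ge1/\eta$. Hence all copulas with a given such $\eta$ keep it if and only if $\alpha_0\ge\alpha^*/\eta$.

For the model of \citet{HW} less is needed. Applying Proposition~\ref{prop:single}(2) and \eqref{eq:laplace} to the perfectly dependent pair shows that \eqref{eq:B} holds exactly when $\gamma\ge1$. With $0<\rho<1$, this model therefore keeps its $\eta$ if and only if $\alpha_0\ge\alpha^*$, which is half the previously known sufficient value.

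\section{Discussion}\label{sec:discussion}

We have described the effect of an independent nugget on the joint tail for arbitrary continuous marginal and nugget distributions. The two usual coefficients respond differently. The coefficient $\chi$ can only fall, and keeping it for all copulas requires long-tailed margins. The coefficient $\eta$ survives on much lighter scales, but when it changes it may move in either direction. For pairs from the standard positively correlated scale mixtures, it too can only fall.

Some questions remain open. When $d\ge3$ and $\eta_{X^*}<1/d$, so that joint extremes are rarer than under independence, the lower bound in \eqref{eq:etab} is valid, but we have not found the best bound for each pair $(F,G)$. The sharp bounds also use equality of the margins, and we have not extended them to nonstationary models.

\appendix
\section{Technical appendix}\label{app}

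Throughout, $J=J_{X^*}$, and $V$, $W$ and $\epsilon$ stand for $V_1$, $W_1$ and $\epsilon_1$.

\subsection{Auxiliary results}

We use two standard facts. The first is the lemma of \citet{Breiman}. If $S,Y\ge0$ are independent, $\P(S>x)$ is regularly varying with index $-\xi<0$, and $\E Y^{\xi'}<\infty$ for some $\xi'>\xi$, then $\P(SY>x)/\P(S>x)\to\E Y^\xi$. The second follows from Potter's bounds \citep[Theorem~1.5.6]{BGT}. If $J$ is positive and nondecreasing on $(0,1]$ and regularly varying at $0$ with index $k$, then for some constant $A$,
\begin{equation}\label{eq:potter}
J(v)/J(p)\le A\max\{1,(v/p)^{k+1}\},\qquad p,v\in(0,1].
\end{equation}

Call $J$ a \emph{diagonal} if it is nondecreasing and $d$-Lipschitz on $[0,1]$, with $0\le J(v)\le v$ and $J(1)=1$. Every $J_{X^*}$ is a diagonal. Put
\[
T(v)=\frac{dv-J(v)}{d-1},\qquad
C_J(v_1,\dots,v_d)=\frac1d\sum_{j=1}^d\min\Big\{J(v_j),\min_{i\ne j}T(v_i)\Big\}.
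\]
Both $J$ and $T$ are continuous distribution functions on $[0,1]$, and $J(v)\le v\le T(v)\le2v$. So $C_J$ is a mixture of comonotone distributions, its margins are uniform, and its diagonal is $J$. This is the diagonal copula of \citet{FN97} for $d=2$; for general $d$ see \citet{Jaworski}.

For $k\ge1$, the function
\begin{equation}\label{eq:Jk}
J_k(v)=\max\{v^k,\,1-d(1-v)\}
\end{equation}
is convex with left derivative at most $d$ at $1$, and is therefore a diagonal. It equals $v^k$ for $v\le1/2$. Thus every value $\eta=1/k$ occurs in every dimension, with \eqref{eq:LT} satisfied.

\begin{lemma}\label{lem:master}
For every copula with diagonal $J$ and every $p\in(0,1)$,
\[
\E J(\min_iV_i)\le J_X(p)\le\E\min\{J(V_1),T(V_2),\dots,T(V_d)\}.
\]
The upper bound is an equality for $C=C_J$.
\end{lemma}

\begin{proof}
The lower bound and the case of equality follow from \eqref{eq:rep}. For the upper bound, order the $U_i$ as $U_{(1)}\ge\dots\ge U_{(d)}$, and let $S_j$ be the distribution function of $U_{(j)}$. Then $S_1=J$ and $\sum_jS_j(v)=dv$, so the average of $S_2,\dots,S_d$ is $T$. The $V_i$ are exchangeable and independent of the $U_i$. Hence, for each permutation $\pi$ with $\pi(1)=1$,
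\[
J_X(p)=\P(U_{(\pi(j))}\le V_j\text{ for all }j)\le\E\min_jS_{\pi(j)}(V_j).
\]
Now average over $\pi$, and use that an average of minima is at most the minimum of the averages.
\end{proof}

\begin{lemma}\label{lem:poly}
For $k\ge1$, $\E\min_iV_i^k\ge p^{\max(k,d)+o(1)}$.
\end{lemma}

\begin{proof}
Since $\E V=p$, we have $\int_{p/2}^1v\,\P(V>v)\,dv/v\ge p/2$. So some $v\in[p/2,1]$ satisfies $v\,\P(V>v)\ge p/\{2\log(2/p)\}$. For this $v$,
\[
\E\min_iV_i^k\ge v^k\P(V>v)^d\ge\{v\,\P(V>v)\}^{\max(k,d)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:family}
For $1/d\le\eta\le\zeta\le1$ there is a copula with $\eta_{X^*}=\eta$ such that, for all $F$ and $G$,
\[
J_X(p)=p^{o(1)}\E\min(V_1^{1/\eta},V_2^{1/\zeta},\dots,V_d^{1/\zeta}).
\]
\end{lemma}

\begin{proof}
Consider the distribution function on $[0,1]^d$ given by
\[
D(y)=\frac12\prod_iy_i+\frac1{2d}\sum_j\min\Big(y_j^{1/\eta},\min_{i\ne j}y_i^{1/\zeta}\Big).
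\]
Its common margin $M$ is continuous and strictly increasing, with $y/2\le M(y)\le y$. Thus $v\le M^{-1}(v)\le2v$, and the copula $C(v)=D\{M^{-1}(v_1),\dots,M^{-1}(v_d)\}$ satisfies $D\le C\le2^dD$. Its diagonal is of order $v^{1/\eta}$. By \eqref{eq:rep}, $J_X(p)$ is within constant factors of $p^d$ plus the stated expectation. That expectation is at least $p^{d+o(1)}$ by Lemma~\ref{lem:poly}.
\end{proof}

\begin{lemma}\label{lem:AB}
$F\succ G$ if and only if \eqref{eq:B} holds and, for all $\lambda>1$ and $K>1$,
\begin{equation}\label{eq:A}
a(t/\lambda)+b(Kt)\le c(t)\qquad\text{for all sufficiently large }t .
\end{equation}
\end{lemma}

\begin{proof}
Independence gives $\bar H\{a(t)+b(r)\}\ge e^{-t-r}$. A union bound gives $\bar H\{a(t+1)+b(t+1)\}\le2e^{-t-1}<e^{-t}$. Therefore
\begin{equation}\label{eq:abc}
a(t)+b(r)\le c(t+r),\qquad c(t)\le a(t+1)+b(t+1).
\end{equation}
Suppose $F\succ G$. By rescaling $t$ and enlarging $K$ in \eqref{eq:dom}, we get $a(\lambda_1t)+b(K_1t)\le a(\lambda_2t)+b(K_2t)$ for large $t$, whenever $0<\lambda_1<\lambda_2$ and $K_1,K_2>0$. With $1<\mu<\lambda$, it follows that for large $t$
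\begin{gather*}
a(t/\lambda)+b(Kt)\le a(t/\mu)+b(t-t/\mu)\le c(t),\\
c(t)\le a(\mu t)+b(\mu t)\le a(\lambda t)+b(t/K).
\end{gather*}
Conversely, apply \eqref{eq:A} and \eqref{eq:B} at $\sqrt\lambda\,t$, with parameters $\sqrt\lambda$ and $K\sqrt\lambda$. This gives $a(t)+b(K\lambda t)\le a(\lambda t)+b(t/K)$, which implies \eqref{eq:dom}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}

\begin{proof}
1) Fix $h>0$, and choose $v_0>0$ so that $|J(v)-\chi v|\le hv$ on $[0,v_0]$. Then also $|T(v)-\kappa v|\le hv$ there. In the two expectations of Lemma~\ref{lem:master}, replace $J(v)$ by $\chi v$ and $T(v)$ by $\kappa v$. On $\{\max_iV_i\le v_0\}$ this changes each integrand by at most $h\sum_iV_i$, which has mean $hdp$. On the complement, the old and new integrands lie in $[0,2\min_iV_i]$, and
\[
\E(\min_iV_i;\ \max_iV_i>v_0)\le d\,\E(V_1;\ V_2>v_0)\le dp^2/v_0 .
\]
As $h$ is arbitrary, both expectations change by $o(p)$, and \eqref{eq:chib} follows. The lower bound is attained by $C(v)=\chi\min_iv_i+(1-\chi)\prod_iv_i$. The upper bound is attained by $C_J$, where $J$ is the diagonal of that copula.

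2) Put $k=1/\eta$ and $n=\max(k,d)$. For each $h>0$ there is a constant $A$ with $A^{-1}v^h\le J(v)/v^k\le Av^{-h}$ on $(0,1]$. Hence $J(v)=p^{o(1)}v^k$ uniformly in $v\in[p^{n+1},1]$. In Lemma~\ref{lem:master}, replace $J(v)$ by $v^k$ and $T(v)$ by $v$. On $\{\min_iV_i\ge p^{n+1}\}$ this changes each integrand by a factor that is uniformly $p^{o(1)}$. On the complement, the old and new integrands are at most $2p^{n+1}$. This is negligible, because both new expectations are at least $p^{n+o(1)}$ by Lemma~\ref{lem:poly}. So both expectations change by a factor $p^{o(1)}$, and \eqref{eq:etab} follows.

The upper bound is attained by $C_{J_k}$. For $\eta\ge1/d$, the lower bound is attained by Lemma~\ref{lem:family} with $\zeta=\eta$.

Let $d=2$ and $k>2$. The enlarged lower bound is valid since $C(v_1,v_2)\ge(v_1+v_2-1)_+$. For any bivariate diagonal $J$, the symmetric function defined by
\[
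B(v_1,v_2)=v_1-\min_{v_1\le v\le v_2}\{v-J(v)\},\qquad v_1\le v_2,
\]
is a copula with diagonal $J$, the Bertino copula \citep{FN02}. Take $J=J_k$. By convexity, $B(v_1,v_2)=\max\{J_k(v_1),\,v_1-v_2+J_k(v_2)\}$. Let $v_*$ be the root of $v^k=2v-1$ in $(0,1)$. If $v_2\ge v_*$, the second entry is $v_1+v_2-1$. If $v_2<v_*$, it is at most $v_2^k$, and it is positive only if $v_1>(1-v_*^{k-1})v_2$. Hence
\[
B(v_1,v_2)\le(1-v_*^{k-1})^{-k}\min(v_1,v_2)^k+(v_1+v_2-1)_+,
\]
so $B$ attains the bound.

3) The last expectation in \eqref{eq:chib} is at most $\chi\E W=\chi$. The lower bound on $\eta_X$ follows from \eqref{eq:etab} and Lemma~\ref{lem:poly}. For the upper bound, a minimum is at most a weighted geometric mean, so by independence and Jensen's inequality
\[
\E\min(V_1^{1/\eta},V_2)\le\E(V_1V_2^{1-\eta})\le p^{2-\eta}.
\]
Finally, let $F$ and $G$ be exponential with rates $1$ and $\gamma$. By Proposition~\ref{prop:crit}, whose proof uses only parts 1 and 2, the right side of \eqref{eq:laplace} is attained. It is continuous in $\gamma$, and equals $1/d$, $1/(2-\eta)$ and $\eta$ at $\gamma=1/d$, $1$ and $1/\eta$ respectively. It therefore takes every value allowed by \eqref{eq:universal}.
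\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

\begin{proof}
Write $W=f_x(\epsilon)$, where $f_x(y)=\bar F(x-y)/\bar H(x)$ is nondecreasing in $y$. Letting $p\to0$ is the same as letting $x$ increase to the upper endpoint $x_H$ of $H$. By \eqref{eq:rep}, $J_X(p)/p\le\E\min(W_1,W_2)$, with equality for the perfectly dependent pair $X_1^*=X_2^*$. Also, for $w>0$,
\begin{equation}\label{eq:minW}
w\,\P(W>w)^2\le\E\min(W_1,W_2)\le w+\E(W_1;W_2>w)=w+\P(W>w).
\end{equation}

1) Assume the conditions, and let $y$ be a median of $G$. There is $w>0$ with $f_x(y)\ge w$ for large $x$. Then $J_X(p)\ge2^{-d}J(wp)$, which proves sufficiency.

Conversely, the perfectly dependent pair and \eqref{eq:minW} give $w\in(0,1)$ with $\P(W>w)\ge w$ for all $x$ near $x_H$. Choose $y_0<y_1$ with $\bar G(y_0)=w/2$ and $\bar G(y_1)=w/4$. By monotonicity $f_x(y_0)>w$, so
\begin{equation}\label{eq:OL}
\bar F(x-y_0)>w\bar H(x)\ge(w^2/4)\,\bar F(x-y_1).
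\end{equation}
If $F$ had a finite upper endpoint $x_F$, then $x_H\ge x_F+y_1$, and the left side would vanish for $x$ near $x_H$. Hence $\bar F>0$ and $x_H=\infty$. Iterating \eqref{eq:OL} shows that any fixed shift changes $\bar F$ by a bounded factor. Its first inequality then gives $\bar H=O(\bar F)$.

2) Under the conditions, $W\to1$ almost surely. Since $\E W=1$, Scheff\'e's lemma gives $\E|W-1|\to0$. A copula is $1$-Lipschitz in each argument, so $|J_X(p)-J(p)|\le p\sum_i\E|W_i-1|=o(p)$.

Conversely, the perfectly dependent pair gives $\E\min(W_1,W_2)=1-\frac12\E|W_1-W_2|\to1$. By Jensen's inequality $\E|W-1|\le\E|W_1-W_2|$, so $W\to1$ in probability. This convergence alone implies the conditions. Indeed, the argument for \eqref{eq:OL} gives $\bar F>0$. By monotonicity, $f_x(y)\to1$ for all $y$ in the nonempty open interval $\{y:0<G(y)<1\}$. Comparing two such values of $y$ shows that $F$ is long-tailed, and then $\bar H\sim\bar F$.

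3) Under the conditions, $\bar F(x-\epsilon)/\bar F(x)$ tends to $1$ almost surely and is bounded in every $L^k$ for large $x$. Thus $\bar H\sim\bar F$, and $W$ has the same two properties. We have
\[
\frac{J(p\min_iW_i)}{J(p)}\le\frac{C(V_1,\dots,V_d)}{J(p)}\le\frac{J(p\max_iW_i)}{J(p)} .
\]
Under \eqref{eq:LT}, both outer terms tend to $1$ almost surely, and they are bounded in $L^2$ by \eqref{eq:potter}. Taking expectations gives $J_X\sim J$.

Conversely, the perfectly dependent pair satisfies \eqref{eq:LT}, so $F$ is long-tailed and $\bar H\sim\bar F$ by the proof of part 2. Now take $d=2$ and a copula with the diagonal $J_k$ of \eqref{eq:Jk}. Lemma~\ref{lem:master} gives $\E\{\min(W_1,W_2)^k\}\le J_X(p)/p^k\to1$. So, for small $p$, $\P(W>w)^2\le2w^{-k}$ for all $w>0$. As $k$ is arbitrary, every moment of $W$ stays bounded as $p\to0$, which is the required condition.

4) Put $p=e^{-t}$. If $F\succ G$, then \eqref{eq:B} and \eqref{eq:A} give, for large $t$,
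\begin{equation}\label{eq:sandwich}
J(e^{-\lambda t})\,e^{-dt/K}\le J_X(e^{-t})\le J(e^{-t/\lambda})+de^{-Kt}.
\end{equation}
For the first inequality, require $X_i^*>a(\lambda t)$ and $\epsilon_i>b(t/K)$ for all $i$. For the second, note that $X_i>c(t)$ implies $X_i^*>a(t/\lambda)$ or $\epsilon_i>b(Kt)$. Take logarithms and divide by $t$. Letting $t\to\infty$, and then $K\to\infty$ and $\lambda\to1$, gives $\eta_X=\eta_{X^*}$.

For the converse we use Lemma~\ref{lem:AB}. Suppose that \eqref{eq:A} fails for some $\lambda$ and $K$ along a sequence $t\to\infty$. For a pair with $\eta_{X^*}=1/k$, along that sequence,
\[
J_X(e^{-t})\ge J(e^{-t/\lambda})\,e^{-2Kt}=\exp[-\{k/\lambda+2K+o(1)\}t].
\]
This rules out $\eta_X=1/k$ once $k(1-1/\lambda)>2K$. Suppose instead that \eqref{eq:B} fails along a sequence, and take $X_1^*=X_2^*$. A joint exceedance of $c(t)$ then requires either $X_1^*>a(\lambda t)$, or both $X_1>c(t)$ and $\epsilon_2>b(t/K)$. So $J_X(e^{-t})\le e^{-\lambda t}+e^{-t-t/K}$, which rules out $\eta_X=1$.

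5) By \eqref{eq:minW}, $\chi_X=0$ always holds if and only if $W\to0$ in probability. Since $f_x$ is monotone and $G(\epsilon)<1$ almost surely, this is equivalent to $f_x(y)\to0$ for every $y$ with $G(y)<1$.

6) Apply Lemma~\ref{lem:AB} with $F$ and $G$ interchanged. It shows that $G\succ F$ if and only if, for all $\lambda,K>1$ and large $t$,
\begin{equation}\label{eq:swap}
b(t/\lambda)+a(Kt)\le c(t)\le b(\lambda t)+a(t/K).
\end{equation}
As in part 4, this gives
\[
J(e^{-t/K})\,e^{-d\lambda t}\le J_X(e^{-t})\le e^{-dt/\lambda}+de^{-Kt},
\]
and hence $\eta_X=1/d$, because $\eta_{X^*}>0$.

If the first inequality in \eqref{eq:swap} fails along a sequence, take $X_1^*=\dots=X_d^*$. Then $J_X(e^{-t})\ge e^{-Kt-dt/\lambda}$, which rules out $\eta_X=1/d$ once $d(1-1/\lambda)>K$. If the second fails, take a pair with $1/\eta_{X^*}>2K$. A joint exceedance of $c(t)$ requires either $\min_iX_i^*>a(t/K)$, or $\epsilon_i>b(\lambda t)$ and $X_j>c(t)$ for some $i\ne j$. So $J_X(e^{-t})\le J(e^{-t/K})+2e^{-(1+\lambda)t}$, which rules out $\eta_X=1/2$.
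\end{proof}

\subsection{Proof of Proposition~\ref{prop:crit}}

\begin{proof}
1) Breiman's lemma for $e^{X_1^*}e^{\epsilon}$ gives $\bar H(x)\sim\E(e^{\theta\epsilon})\bar F(x)$. So $W_i\to W_i'$ almost surely, and in $L^1$ by Scheff\'e's lemma. Theorem~\ref{thm:bounds}(1) gives the bounds and attains both. Since \eqref{eq:rep} is linear in $C$, mixtures of the two extremal copulas give the values in between.

2) We use Laplace's method, in the spirit of the limit set calculations of \citet{NW}. Put $L=\Lambda_F(x)$. We claim that, as $x\to\infty$,
\begin{equation}\label{eq:LD}
-L^{-1}\log\E\min_{i\le n}V_i^{1/z_i}\to I(z_1,\dots,z_n).
\end{equation}
Since $\bar F(y)\ge e^{-r}$ exactly when $y\le a(r)$,
\[
\E\min_{i\le n}V_i^{1/z_i}=\int_0^\infty e^{-r}\prod_i\P(V_i\ge e^{-z_ir})\,dr=L\int_0^\infty e^{-L\{w+\psi_x(w)\}}\,dw,
\]
where $\psi_x(w)=L^{-1}\sum_i\Lambda_G\{x-a(z_iwL)\}$ is nonnegative and nonincreasing. Regular variation and monotonicity give $a(wL)/x\to w^{1/\alpha}$ for $w>0$. They also give $\Lambda_G(xy_x)/L\to\gamma y_+^\alpha$ whenever $y_x\to y\in\mathbb R$. Hence, for each $w>0$,
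\[
\psi_x(w)\to\psi(w)=\gamma\sum_i\{1-(z_iw)^{1/\alpha}\}_+^\alpha,
\]
and $\inf_{w>0}\{w+\psi(w)\}=I(z_1,\dots,z_n)$.

Integrating over $[w,\infty)$ shows that the expectation is at least $e^{-L\{w+\psi_x(w)\}}$ for every $w>0$. For $h>0$ and an integer $N$ with $Nh\ge I(z_1,\dots,z_n)$, it is at most
\[
e^{-LNh}+\sum_{j=1}^Ne^{-L\{(j-1)h+\psi_x(jh)\}} .
\]
Letting $x\to\infty$ and then $h\to0$ proves \eqref{eq:LD}.

The case $n=1$, $z_1=1$ reads $-\log p\sim I(1)L$. The bounds, and attainment of the upper one, now follow from Theorem~\ref{thm:bounds}(2). For $\eta\ge1/d$, the copulas of Lemma~\ref{lem:family} have $\eta_X=I(1)/I(\eta,\zeta,\dots,\zeta)$. This is continuous in $\zeta\in[\eta,1]$, since the minimization may be restricted to $r\le\eta^{-1/\alpha}$. It therefore covers the interval.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}

\begin{proof}
1) and 2) If $\bar F>0$ and $\bar F(x-1)=O\{\bar F(x)\}$, then $A=\sup_x\bar F(x-1)/\bar F(x)$ is finite. Thus $\bar F(x-\epsilon)/\bar F(x)\le A^{1+|\epsilon|}$, which has all moments. This gives $\bar H=O(\bar F)$ and the moment condition of Theorem~\ref{thm:iff}(3). For long-tailed $F$, dominated convergence also gives $\bar H\sim\bar F$. Now apply parts 1--3 of that theorem. If $\bar F(x+1)/\bar F(x)\to0$, its part 5 applies, because $\bar H(x)\ge\bar G(y+1)\bar F(x-y-1)$.

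3) Since $b(t)\sim\tau\sqrt{2t}$, the relation $F\succ G$ is equivalent to
\begin{equation}\label{eq:spacing}
\{a(\lambda t)-a(t)\}/\sqrt t\to\infty\qquad\text{for every }\lambda>1 .
\end{equation}
Assume \eqref{eq:spacing}. Then $a(t)\to\infty$, so $\bar F>0$. With $t=\Lambda_F(x)$ we have $x\le a(t)$, and so $x+\sqrt t\le a(\lambda t)$ for large $x$. Hence $\Lambda_F(x+\sqrt t)\le\lambda t$, which proves \eqref{eq:sqrt}. Conversely, applying \eqref{eq:sqrt} $n$ times gives $\Lambda_F\{a(t)+n\sqrt t\}\sim t$. So $a(\lambda t)>a(t)+n\sqrt t$ for large $t$, and $n$ is arbitrary.

4) Similarly, $G\succ F$ is equivalent to $a(Kt)-a(t/K)=o(\sqrt t)$ for every $K>1$. This follows from $a(t)=o(\sqrt t)$. It also implies it, by summing the increments $a(4^{j+1})-a(4^j)=o(2^j)$. Finally, $a(t)=o(\sqrt t)$ is equivalent to $\Lambda_F(x)/x^2\to\infty$.

5) Under the probability measure with density $W_1'$, the variable $\log(W_1'/W_2')$ is $N(\omega^2/2,\omega^2)$. So for $A,B>0$,
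\[
\E(AW_1';\ AW_1'<BW_2')=A\,\Phi\{\omega^{-1}\log(B/A)-\omega/2\}.
\]
Add the symmetric term and use Proposition~\ref{prop:crit}(1), with $\kappa=2-\chi$.

6) Use Proposition~\ref{prop:crit}(2) with $\alpha=2$ and $\gamma=1/\nu$. Minimizing a quadratic gives $I(1)=1/(1+\nu)$ and $I(\eta,\dots,\eta)=1/(\eta+\nu/d)$. The value $I(\eta,1,\dots,1)$ is the minimum of the convex, continuously differentiable function
\[
r^2+\nu^{-1}\{(1-\sqrt\eta\,r)_+^2+(d-1)(1-r)_+^2\},
\]
whose derivative at $r=1$ is $2-2(\sqrt\eta-\eta)/\nu$. If $\nu\le\sqrt\eta-\eta$, the minimum is at $r=\sqrt\eta/(\eta+\nu)\ge1$ and equals $1/(\eta+\nu)$. Otherwise it is at $r=(\sqrt\eta+d-1)/(\nu+\eta+d-1)<1$ and equals
\[
\frac1\nu\Big\{d-\frac{(\sqrt\eta+d-1)^2}{\nu+\eta+d-1}\Big\}=\frac{d\nu+(d-1)(1-\sqrt\eta)^2}{\nu(\nu+\eta+d-1)} .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:single}}

\begin{proof}
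1) Sufficiency is contained in Theorem~\ref{thm:iff}(2). For necessity, note that $\Psi$ is homogeneous of order one and that $\chi=\Psi(1,1)>0$. By strict concavity there is a linear function $\ell\ge\Psi$ on $[0,\infty)^2$, with equality exactly where $w_1=w_2$.

The laws of $W$ are tight. Let $W\to\widetilde W$ in distribution along a sequence $p\to0$, so that $\E\widetilde W\le1$. The convergence to $\Psi$ is locally uniform, by the Lipschitz property of $C$. Moreover $C(pW_1,pW_2)/p\le\min(W_1,W_2)$, which is uniformly integrable because it exceeds $w$ with probability at most $w^{-2}$. If $\chi_X=\chi$, then \eqref{eq:rep} gives, for independent copies of $\widetilde W$,
\[
\chi=\E\Psi(\widetilde W_1,\widetilde W_2)\le\E\ell(\widetilde W_1,\widetilde W_2)=\chi\E\widetilde W\le\chi .
\]
So $\E\widetilde W=1$ and $\widetilde W_1=\widetilde W_2$ almost surely, which forces $\widetilde W=1$. Hence $W\to1$ in probability, and the proof of Theorem~\ref{thm:iff}(2) gives the conditions.

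2) Let $0<m<1/(2\eta)$, so that $m<1$. Markov's inequality gives $C(v_1,v_2)\le A_m(v_1v_2)^m$ for a constant $A_m$. Therefore
\[
J_X(p)\le A_m(\E V^m)^2\le A_mp^{2m},
\]
and $\eta_X\le\eta$. If \eqref{eq:B} holds, so does the first inequality in \eqref{eq:sandwich}, and $\eta_X=\eta$.

Suppose that \eqref{eq:B} fails for some $\lambda$ and $K$ along a sequence $t=-\log p\to\infty$. Then $V\le e^{-\lambda t}$ on $\{\epsilon\le b(t/K)\}$. H\"older's inequality on the complement gives
\[
\E V^m\le e^{-m\lambda t}+e^{-mt-(1-m)t/K}.
\]
For $m$ close to $1/(2\eta)<1$, both $2m\lambda$ and $2m+2(1-m)/K$ exceed $1/\eta$. This rules out $\eta_X=\eta$.

For a Gaussian nugget, it remains to show that \eqref{eq:B} implies \eqref{eq:spacing}; the reverse implication is in Lemma~\ref{lem:AB}. For fixed $h>0$ and large $t$, \eqref{eq:abc} and \eqref{eq:B} give
\[
a(t)+b(ht)\le c\{(1+h)t\}\le a\{(1+2h)t\}+b(ht/4).
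\]
Since $b(ht)-b(ht/4)\sim\tau\sqrt{ht/2}$, we get $a\{(1+2h)t\}-a(t)\ge\tau\sqrt{ht}/2$ for large $t$. Choose $h$ with $(1+2h)^n=\lambda$, so that $h\ge(\log\lambda)/(2n)$. Adding $n$ successive increments gives $a(\lambda t)-a(t)\ge\tau\{nt(\log\lambda)/8\}^{1/2}$ for large $t$. As $n$ is arbitrary, \eqref{eq:spacing} follows.

3) The assumptions concern only the copula, so we may work on the scales of Section~\ref{sec:mixtures}. In the asymptotically dependent cases, the tail of $R$ is regularly varying with some index $-\xi<0$, and $g(Z_i)_+$ has a finite moment of order greater than $\xi$. Breiman's lemma, applied to $R\min_i\{w_i^{1/\xi}g(Z_i)_+\}$ and to the margins, gives
\[
\Psi(w_1,w_2)=\E\min(w_1A_1,w_2A_2),\qquad A_i=g(Z_i)_+^\xi/\E\{g(Z_i)_+^\xi\} .
\]
On $\{A_1A_2>0\}$, the concave function $\min\{wA_1,(2-w)A_2\}$ has a kink at $2A_2/(A_1+A_2)$. Since $\rho<1$, this kink falls in any given subinterval of $(0,2)$ with positive probability. So $\Psi(w,2-w)$ is strictly concave. In these cases $\eta=1$, and the moment condition follows from the Cauchy--Schwarz inequality.

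For the other cases, let $\Sigma$ be the correlation matrix of $Z=(Z_1,Z_2)^\top$. Then $z_1^2+z_2^2\le(1+\rho)z^\top\Sigma^{-1}z$ for all $z\in\mathbb R^2$.

In the model of \citet{HW} with $\delta\le1/2$, we have $\bar F(x)\ge1/x$ for $x\ge1$. So
\[
\E\{(U_1U_2)^{-m}\}\le\E(R^{2m})\,\E[\{g(Z_1)g(Z_2)\}^m] .
\]
The first factor is finite because $2m<1/\eta\le(1-\delta)/\delta$. The second is finite because $g$ is increasing with $\log g(z)\sim z^2/2$ as $z\to\infty$, the variable $Z^\top\Sigma^{-1}Z/2$ is standard exponential, and $m(1+\rho)<1$.

In the model of \citet{HOT} with $\beta>0$, let $N$ be the Euclidean norm of $\Sigma^{-1/2}X^*$. Every projection of this vector on a unit vector has distribution $F$. For each $h>0$, $N$ is at most $1+h$ times the maximum of finitely many such projections. Hence $\E\exp(\theta'N^\alpha)<\infty$ for all $\theta'<\theta$. Since $\alpha<2$,
\[
|X_1^*|^\alpha+|X_2^*|^\alpha\le2\Big\{\frac{(X_1^*)^2+(X_2^*)^2}2\Big\}^{\alpha/2}\le2\eta N^\alpha .
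\]
For each $h>0$ we also have $-\log U_i=\Lambda_F(X_i^*)\le(1+h)\theta|X_i^*|^\alpha+O(1)$. The moment condition follows for $2m\eta<1$. In both models $\eta>1/2$, because $\rho>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Basrak et~al.(2002)]{BDM}
Basrak, B., Davis, R.~A. and Mikosch, T. (2002). Regular variation of GARCH processes. \emph{Stochastic Processes and their Applications} 99, 95--115.

\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Breiman(1965)]{Breiman}
Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory of Probability and its Applications} 10, 323--331.

\bibitem[Das and Fasen-Hartmann(2026)]{DF}
Das, B. and Fasen-Hartmann, V. (2026). Aggregating heavy-tailed random vectors: from finite sums to L\'evy processes. \emph{Advances in Applied Probability}, doi:10.1017/apr.2026.10068.

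\bibitem[Engelke et~al.(2019)]{EOW}
Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes} 22, 623--666.

\bibitem[Fredricks and Nelsen(1997)]{FN97}
Fredricks, G.~A. and Nelsen, R.~B. (1997). Copulas constructed from diagonal sections. In \emph{Distributions with Given Marginals and Moment Problems}, 129--136. Kluwer.

\bibitem[Fredricks and Nelsen(2002)]{FN02}
Fredricks, G.~A. and Nelsen, R.~B. (2002). The Bertino family of copulas. In \emph{Distributions with Given Marginals and Statistical Modelling}, 81--91. Kluwer.

\bibitem[Huser et~al.(2017)]{HOT}
Huser, R., Opitz, T. and Thibaud, E. (2017). Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spatial Statistics} 21, 166--186.

\bibitem[Huser and Wadsworth(2019)]{HW}
Huser, R. and Wadsworth, J.~L. (2019). Modeling spatial processes with unknown extremal dependence class. \emph{Journal of the American Statistical Association} 114, 434--444.

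\bibitem[Jaworski(2009)]{Jaworski}
Jaworski, P. (2009). On copulas and their diagonals. \emph{Information Sciences} 179, 2863--2871.

\bibitem[Ledford and Tawn(1996)]{LT}
Ledford, A.~W. and Tawn, J.~A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.

\bibitem[Nolde and Wadsworth(2022)]{NW}
Nolde, N. and Wadsworth, J.~L. (2022). Linking representations for multivariate extremes via a limit set. \emph{Advances in Applied Probability} 54, 688--717.

\bibitem[Shi et~al.(2026)]{SZS}
Shi, M., Zhang, L. and Shaby, B.~A. (2026). Log-Laplace nuggets for fully Bayesian fitting of spatial extremes models to threshold exceedances. arXiv:2604.07640.

\bibitem[Siburg and Strothmann(2020)]{SS}
Siburg, K.~F. and Strothmann, C. (2020). A Markov product for tail dependence functions. arXiv:2003.09636.

\bibitem[Zhang et~al.(2022)]{ZSW}
Zhang, L., Shaby, B.~A. and Wadsworth, J.~L. (2022). Hierarchical transformed scale mixtures for flexible modeling of spatial extremes on datasets with many locations. \emph{Journal of the American Statistical Association} 117, 1357--1369. arXiv:1907.09617.

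\end{thebibliography}

\end{document}
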